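# How Often Can Distributed SVRG Reuse a Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many data points must be moved between machines to minimize an average of $N$ smooth convex functions on $\mathbb R^d$ in $R$ rounds of communication. The distributed SVRG methods of Lee, Lin and Ma use each moved point once, and recent work saves a polynomial factor by reusing points. We determine the value of reuse up to a constant factor. For condition number $\kappa$ and accuracy $\epsilon$, with a worst-case initial partition, enough machines and $d\ge\mathrm{poly}(\kappa/\epsilon)$, the number of points that must move is
$$\Theta\Big(\frac{\kappa\log^2(1/\epsilon)}{R^2}\,\min\{R,\log d\}\Big)$$
throughout the accelerated regime, capped at $N$. The lower bound holds for randomized first-order methods with unlimited messages. It shows that no dimension-free method gains from reuse. The upper bound comes from a parallel-in-time version of SVRG. We also show that a random partition wears out: without further shuffling, the dimension-free number of rounds grows at least like $\log^{3/2}(1/\epsilon)$ until it reaches that of accelerated gradient descent.

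## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\big(f_1(x)+\dots+f_N(x)\big),\tag{1}$$
where each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The functions, also called data points, are split into sets $S_1,\dots,S_m$ of size $n=N/m$, one per machine. A point $\hat x$ is an *$\epsilon$-solution* if $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$. We write $\ell=\log(1/\epsilon)$.

The algorithms DSVRG and DPPASVRG of Lee, Lin and Ma [1] start with a data allocation step, which ships a sequence of $Q$ sampled functions to the machines that will run the stochastic updates. Each sample is discarded after one update. Finishing in $R$ rounds then takes $Q=\tilde O(\kappa\ell^2/R)$ samples, and the allocation must be repeated when they run out. We ask whether this one-use rule is only a convenience of the analysis. *How small can $Q$ be for a given $R$, if the moved points may be used in any way?*

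**Model.** A query to $f_i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$. The moved functions form a *pool* $P$ with $|P|\le Q$.

- Before, between and after the rounds, a center may adaptively add functions to the pool and query them.
- In a round, each machine $j$ knows the whole history and adaptively queries functions in $S_j\cup P$. All answers are shared when the round ends.

An algorithm *succeeds* if, on every instance, it returns an $\epsilon$-solution with probability at least $2/3$. The only further restriction in our lower bounds is a budget of $\exp(d^{1/4})$ queries in total.

**Results.** Let $d\ge\mathrm{poly}(\kappa/\epsilon)$, $\ \ell\lesssim R\lesssim\sqrt\kappa\,\ell$ and $m\ge\min\{R,\log d\}$. For any fixed partition, the smallest pool that allows success in $R$ rounds has size
$$Q=\Theta\Big(\min\Big\{N,\ \frac{\kappa\ell^2}{R^2}\min\{R,\log d\}\Big\}\Big).\tag{2}$$
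In words, a round needs about $\kappa\ell^2/R^2$ samples, and a sample becomes useful again after about $\log d$ rounds.

When $\log d\ge R$, formula (2) says that the one-use rule is optimal. For example, at constant accuracy and $R=\kappa^{1/4}$, a dimension-free method needs $\Omega(\kappa^{3/4})$ points, whereas $\tilde O(\kappa^{1/2})$ suffice in polynomial dimension. Section 5 treats partitions that are themselves random.

| Result | Moved points for $R$ rounds | Remarks |
|---|---|---|
| DPPASVRG [1] | $\tilde O(\kappa\ell^2/R)$ | each point used once |
| Preconditioning [10] | $O(\kappa\ell^2\log d/R^2)$ | quadratics |
| Sample reuse [3] | $\tilde O(\kappa/R^2)$ | polylogarithmic factors hidden |
| Theorem 1 | $O(\kappa\ell^2\min\{R,\log d\}/R^2)$ | uniform samples drawn in advance |
| Theorem 2 | $\Omega(\kappa\ell^2\min\{R,\log d\}/R^2)$ | any adaptively chosen points |

Table 1: Bounds in the regime of (2), omitting the cap at $N$.

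## 2 Related Work

DSVRG distributes SVRG [4], and DPPASVRG places it inside the accelerated proximal point method [5, 6, 7]. With fresh samples, direct acceleration [8] avoids the logarithmic overhead of that reduction. For quadratics, Shamir [9] removes the allocation step on randomly partitioned data, and matrix concentration lets a single sample serve as a permanent preconditioner [10].

The closest work is that of Jin, Karmarkar, Sidford and Wang [3]. They solve every proximal subproblem accurately, add noise to its solution, and reuse the same samples in the next subproblem. This needs $\tilde O(R)$ batch gradients and $\tilde O(\kappa/R^2)$ sampled functions. Theorem 2 shows that the hidden factors must depend on $d$. Without such dependence, the older trade-off cannot be improved.

Our algorithm follows their principle that an accurate and randomly perturbed answer forgets the samples that produced it. We implement it by randomly shifted rounding, as in Saks and Zhou [13]. Solving the subproblems one at a time would cost about $\log d$ rounds each. We remove this factor by refining many consecutive subproblems simultaneously, an idea from waveform relaxation and the parareal method [14, 15].

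Arjevani and Shamir [11] prove round lower bounds when no data moves. The journal version [2] of [1] proves $R=\tilde\Omega(\sqrt{\kappa/n}\,\ell)$ for a class of first-order methods with $O(n)$ functions per machine. Read as a bound on the number of accessible functions, this has order $\kappa\ell^2/R^2$ up to logarithms, without the factor $\min\{R,\log d\}$. Both papers split Nesterov's chain [16] among the machines. We replace each coordinate of the chain by a layer of a hypercube. To handle arbitrary randomized algorithms, we adapt the flattened links and random rotations of Woodworth and Srebro [12].

## 3 Distributed SVRG with Reused Samples

The algorithm tracks a trajectory that does not depend on the samples. Section 3.1 defines this trajectory. Section 3.2 computes $K$ of its steps to precision $e^{-K}$ in $O(K)$ rounds. Section 3.3 rounds the result, after which the same samples can be used again.

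### 3.1 The exact trajectory

Fix $\lambda\in[\mu,L]$ and let
$$\phi(x;y)=f(x)+\frac\lambda2\|x-y\|^2,\qquad \alpha=\sqrt{\frac{\mu}{\mu+\lambda}},\qquad \omega=\frac{1-\alpha}{1+\alpha}.$$
From a state $z=(x_0,x_{-1})$, the accelerated proximal point method computes
$$y_t=x_{t-1}+\omega(x_{t-1}-x_{t-2}),\qquad x_t=\arg\min_x\phi(x;y_t).$$
Write $F(z)=(x_K,x_{K-1})$ for the state after $K$ steps. With $v_t=x_{t-1}+(x_t-x_{t-1})/\alpha$, define
$$V(x_t,x_{t-1})=f(x_t)-f^*+\frac\mu2\|v_t-x^*\|^2 .$$
The next estimate is standard. Its proof, like the other omitted proofs, is in the Appendix.

**Lemma 1.** $V(x_t,x_{t-1})+\frac\lambda2\|x_t-y_t\|^2\le(1-\alpha)V(x_{t-1},x_{t-2})$.

### 3.2 Data allocation and parallel-in-time updates

The pool consists of $7K$ blocks $B_1,\dots,B_{7K}$. Each has $b=\lceil5000L/\lambda\rceil$ independent uniform indices.

Given a block $B=(i_1,\dots,i_b)$, let $\mathrm{SVRG}(\tilde x,y,B)$ be the average of $w_0,\dots,w_{b-1}$, where $w_0=\tilde x$ and
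$$w_s=w_{s-1}-\frac1{200L}\Big(\nabla f_{i_s}(w_{s-1})-\nabla f_{i_s}(\tilde x)+\nabla f(\tilde x)+\lambda(w_{s-1}-y)\Big).$$
This is one SVRG stage for $\phi(\cdot;y)$. By Theorem 1 of [4], for convex $\bar L$-smooth components with a $\lambda$-strongly convex average, a stage with step $\eta$ multiplies the expected optimality gap by at most
$$\frac1{\lambda\eta(1-2\bar L\eta)b}+\frac{2\bar L\eta}{1-2\bar L\eta}.$$
With $\bar L=2L$ and our parameters, this factor is at most $1/16$.

---

**Algorithm 1** Parallel-in-Time SVRG: $\mathrm{PT}(z)$

**Input:** A state $z=(x_0,x_{-1})$ and blocks $B_1,\dots,B_{7K}$.
**Output:** $(\hat x_K,\hat x_{K-1})$.

1. Set $\hat x_{-1}=x_{-1}$ and $\hat x_0=\hat x_1=\dots=\hat x_K=x_0$.
2. For $s=1,\dots,7K$:
   - In one round, the machines compute $\nabla f(\hat x_1),\dots,\nabla f(\hat x_K)$.
   - Center sets $\hat y_t=\hat x_{t-1}+\omega(\hat x_{t-1}-\hat x_{t-2})$ for all $t\in[K]$.
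   - Center then sets $\hat x_t\leftarrow\mathrm{SVRG}(\hat x_t,\hat y_t,B_s)$ for all $t\in[K]$.

---

An error at step $t$ is amplified by only a constant factor at step $t+1$. Hence a geometrically weighted sum of all $K$ errors contracts in every round.

**Lemma 2.** *If $z$ is independent of the blocks, then conditionally on $z$,*
$$\mathbb E\|\mathrm{PT}(z)-F(z)\|^2\le e^{-2K}\frac{V(z)}\lambda,\qquad \mathbb E f(\hat x_K)-f^*\le\frac32e^{-\alpha K}V(z).$$

### 3.3 Algorithm and guarantees

---

**Algorithm 2** Reusing DSVRG (RDSVRG)

**Input:** An accuracy $\epsilon\le1/2$ and a parameter $\lambda\in[\mu,L]$.
**Output:** The first component of the final state.

1. Let $T=\lceil5\ell/\alpha\rceil$ and $K=\min\{T,\lceil2\log(120d\kappa T)\rceil\}$.
2. Allocate $B_1,\dots,B_{7K}$ once, and set $z_0=(0,0)$.
3. If $K=T$, stop with the state $\mathrm{PT}(z_0)$.
4. Otherwise, for $p=0,\dots,\lceil T/K\rceil-1$, draw $u_p$ uniformly from $[0,1)^{2d}$ and set, coordinatewise,
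$$z_{p+1}=h_p\Big\lfloor\frac{\mathrm{PT}(z_p)}{h_p}+u_p\Big\rfloor,\qquad h_p=\frac{\alpha\gamma_{p+1}}{10\sqrt{2dL}},\qquad\gamma_p=e^{-\alpha Kp/4}\,\frac{\|\nabla f(0)\|}{\sqrt{2L}}.$$

---

The gradient $\nabla f(0)$ is computed in the first round. If it vanishes, we return $0$.

**Theorem 1.** *Let $\epsilon\le1/2$ and $140\ell\le R\le140\sqrt\kappa\,\ell$. For every partition, Algorithm 2 with $\lambda=\mu(R/(140\ell))^2$ succeeds in at most $R$ rounds. It uses blocks of size $O(\kappa\ell^2/R^2)$ and a pool of size*
$$Q=O\Big(\frac{\kappa\ell^2}{R^2}\min\{R,\log(d\kappa R)\}\Big).$$

For larger $R$, accelerated gradient descent succeeds with $Q=0$. In each round a machine sends $K=O(\log(d\kappa R))$ vectors and computes $Kn$ gradients. Storing the blocks on the machines, as in [1], at most doubles the number of rounds.

**Corollary 1.** *Let $d\ge\max\{2,\kappa\ell\}$.*

*(a) With one allocation of $n$ extra samples per machine, $O\big(\ell\,(1+\sqrt{\kappa/n}+\sqrt{\kappa\log d/N})\big)$ rounds suffice.*

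*(b) With a uniformly random partition and no data movement, $O\big(\ell\,(1+\sqrt{\kappa\log d/n})\big)$ rounds suffice.*

*Proof.* For (a), the blocks fit on the machines whenever $b\le n$ and $Q\le N/2$. For (b), Lemma 1 of [1] lets one machine generate $n$ independent uniform indices from its own share, so $Q\le n$ suffices. In both cases, solve for $R$ in Theorem 1. □

Part (a) holds for every $\kappa$ and never repeats the allocation.

## 4 A Lower Bound on Data Movement

### 4.1 From layered graphs to hard functions

A *layered graph of degree at least $k$* has layers $0,\dots,H$, with edges only between consecutive layers. Each vertex of layer $t$ has $a_t\ge k$ neighbors in layer $t+1$, and each vertex of layer $t+1$ has $a_t'\ge k$ neighbors in layer $t$.

Take $W$ disjoint copies of such a graph, with $D$ vertices in total. A *$\nu$-assignment* gives each function $i$ a set $E_i$ of edges such that:

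- every vertex meets at most two edges of each $E_i$;
- every edge lies in exactly $\nu$ of the sets $E_i$.

Given a partition and a pool $P$, an *$R$-walk* starts in layer $0$ and consists of $R$ consecutive pieces. Each piece uses only edges in $\bigcup_{i\in S_j\cup P}E_i$ for a single machine $j$.

**Proposition 1.** *Let $\kappa\ge6$ and $H=t_0+\lceil\sqrt\kappa\rceil$. Suppose $\max\{D,\kappa,1/\epsilon\}\le d^{1/16}$ and $d$ exceeds an absolute constant. Suppose that, for every partition the algorithm may use and every pool of size at most $Q$, at least a fraction $\pi$ of the copies contain no $R$-walk reaching layer $t_0$. If*
$$\epsilon\le\frac\pi{15}\exp\Big(-8t_0\sqrt{\frac N{\kappa k\nu}}\Big),\tag{3}$$
*then no algorithm succeeds with $R$ rounds and $Q$ moved points.*

### 4.2 The hypercube instance

In our graph, a function can only flip one bit of a binary string, while progress requires changing many different bits. Querying a pool function repeatedly flips its bit back and forth. It can therefore contribute only one step in a long stretch of layers.

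**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge4$, $\epsilon\le c$, $d\ge(\kappa/\epsilon)^C$ and $\ell\le R\le\sqrt\kappa\,\ell/256$. For any fixed partition, an algorithm that succeeds in $R$ rounds needs*
$$Q\ge c\min\Big\{N,\ \frac{\kappa\ell^2}{R^2}\min\{R,\log d,m\}\Big\}.$$

*Proof.* Let $k=\min\{R,\lfloor m/4\rfloor,\lfloor(\log_2d)/128\rfloor\}$ and $t_0=4R$.

*The graph.* Let $h(t)$ be the sequence $k,k+1,\dots,3k,3k-1,\dots,k,k+1,\dots$, starting at $t=0$. Layer $t$ consists of the pairs $(t,A)$ with $A\subseteq[4k]$ and $|A|=h(t)$. Vertices in consecutive layers are adjacent if their sets differ in one element, which we call the *type* of the edge. This is a layered graph of degree at least $k$, and each vertex meets at most two edges of each type.

*The assignment.* Give each of the $4k$ types its own group of $\lfloor m/(4k)\rfloor$ machines. A group holds $N'\ge N/(8k)$ functions. Set
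$$W=\min\Big\{N',\Big\lfloor\frac{\kappa\ell^2}{(256R)^2}\Big\rfloor\Big\},\qquad\nu=\Big\lfloor\frac{N'}W\Big\rfloor\ge\frac N{16kW}.$$
For each type and each copy, assign all edges of that type in that copy to $\nu$ functions from the type's group. Use different functions for different copies. The remaining functions get no edges.

*Walks are slow.* Suppose $Q\le kW/2$. Each function serves at most one type in one copy. So for any pool, at least half of the copies have at most $k-1$ types represented in the pool. Fix such a copy.

Suppose an $R$-walk in this copy reaches layer $4R$. Since $4R\ge2k\lceil R/k\rceil$, we can cut the walk at its first visits to layers $0,2k,4k,\dots,2k\lceil R/k\rceil$. Along each of the resulting $\lceil R/k\rceil$ stretches, $|A|$ changes by $2k$. The stretch therefore uses at least $2k$ distinct types, of which at least $k+1$ are absent from the pool.

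A machine holds only one type, so each stretch has at least $k$ boundaries between pieces in its interior. This gives at least $R$ boundaries, but an $R$-walk has only $R-1$. Thus the walk hypothesis of Proposition 1 holds with $\pi=1/2$.

*Parameters.* We have
$$8t_0\sqrt{N/(\kappa k\nu)}\le128R\sqrt{W/\kappa}\le\ell/2,$$
so (3) holds for $\epsilon\le1/900$. Also $D\le W(H+1)2^{4k}\le7\kappa^{3/2}\ell\,d^{1/32}\le d^{1/16}$ when $C$ is large. Hence success requires $Q>kW/2$, which is the claimed bound. □

**Corollary 2.** *Under the assumptions of Theorem 2, suppose $R\ge140\ell$, $m\ge\min\{R,\log d\}$ and $N\le\exp(d^{1/8})$. Then the optimal pool size is given by (2).*

*Proof.* Combine Theorems 1 and 2, noting that $Q=N$ always suffices. The bound on $N$ keeps the algorithms within the query budget. □

Many methods, including DSVRG, DPPASVRG and that of [3], access unmoved data only through batch gradients. They can be simulated with one function per machine. For them, Theorem 2 applies with $m=N$, whatever the actual partition is.

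## 5 Randomly Partitioned Data

The instance of Theorem 2 is adapted to the partition. The next instance is hard for all partitions at once, even when every machine computes locally.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $N\ge40$, $\kappa\ge6$, $\ell\ge16$ and $d\ge(N\kappa/\epsilon)^C$. Let the partition be drawn from any distribution that does not depend on the functions. An algorithm that succeeds in $R\ge1$ rounds with $Q\le N/8$ satisfies*
$$R+1=\Omega\Big(\min\Big\{\sqrt\kappa\,\ell,\ \sqrt{\kappa/N}\;\ell^{3/2}\Big\}\Big).$$

*Proof.* Let $\nu=\lfloor\min\{\ell/16,N/40\}\rfloor$ and $p=36^{-\nu}\ge e^{-\ell/4}$. Take $W=\lceil16N/p\rceil$ copies of a path, so that $k=1$, and let $t_0=R+1$. For each copy independently, choose $2\nu$ distinct functions at random. Give the even edges to the first $\nu$ and the odd edges to the others.

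Let $X,Y\subseteq[N]$ be disjoint sets of size at least $5N/24$. Call a copy *good* for $(X,Y)$ if its even edges are held only within $X$ and its odd edges only within $Y$. This has probability at least $(5/24-1/40)^{2\nu}\ge p$.

By the Chernoff bound, fewer than $pW/2$ copies are good with probability at most $e^{-pW/8}\le e^{-2N}$. There are at most $3^N$ pairs $(X,Y)$. We can therefore fix an assignment in which every pair has at least a fraction $\pi=p/2$ of good copies.

Given any partition and pool, split the machines into two groups holding at least $N/3$ functions each. Removing the pool leaves a pair $(X,Y)$ as above. In a good copy, the edges available to any one machine form a matching, so no $R$-walk reaches layer $R+1$.

Suppose $R+1\le\frac{\ell}{16}\sqrt{\kappa\nu/N}$. Then the right side of (3) is at least $\frac1{30}e^{-3\ell/4}\ge\epsilon$, and $D\le d^{1/16}$ when $C$ is large. Proposition 1 rules out success. □

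Thus the rate $O(\sqrt{\kappa/n}\,\ell)$ cannot hold on one fixed partition when $\min\{\ell,N\}\gg m$ and $\kappa\ge n$.

Under the assumptions of Theorem 3, suppose also that $m=O(1)$, $\log d=\Theta(\ell)$ and $N/\kappa\le\ell\le N$. Then Corollary 1(b) matches it, and the round complexity without data movement is $\Theta(\sqrt{\kappa/n}\,\ell^{3/2})$.

We do not settle random partitions outside this range, or worst-case partitions with $m\ll\min\{R,\log d\}$.

## Appendix

**The proof of Lemma 1.** Write $x=x_{t-1}$, $v=v_{t-1}$ and $u=(1-\alpha)x+\alpha x^*$. Then
$$u-x_t=\alpha(x^*-v_t),\qquad u-y_t=\alpha\Big(x^*-\frac{\alpha x+v}{1+\alpha}\Big).$$
Since $\phi(\cdot;y_t)$ is $(\mu+\lambda)$-strongly convex and $(\mu+\lambda)\alpha^2=\mu$,
$$\phi(x_t;y_t)+\frac\mu2\|v_t-x^*\|^2\le f(u)+\frac\lambda2\|u-y_t\|^2.$$
Strong convexity of $f$ gives
$$f(u)\le(1-\alpha)f(x)+\alpha f^*-\frac\mu2\alpha(1-\alpha)\|x-x^*\|^2.$$
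Convexity of the squared norm and $\lambda\alpha^2=\mu(1-\alpha^2)$ give
$$\frac\lambda2\|u-y_t\|^2\le\frac\mu2(1-\alpha)\big(\alpha\|x-x^*\|^2+\|v-x^*\|^2\big).$$
Combining the three inequalities proves the lemma. □

**The proof of Lemma 2.** Let $\mathrm{gap}(x;y)=\phi(x;y)-\min\phi(\cdot;y)$. We first show that
$$\mathrm{gap}(x;y')\le2\,\mathrm{gap}(x;y)+\lambda\|y'-y\|^2.\tag{4}$$
Let $x^\circ$ minimize $\phi(\cdot;y)$ and put $w=\lambda(y'-y)$. Young's inequality and strong convexity give
$$\phi(x;y')-\phi(x^\circ;y')=\mathrm{gap}(x;y)-\langle w,x-x^\circ\rangle\le2\,\mathrm{gap}(x;y)+\frac{\|w\|^2}{2\lambda}.$$
Since $\nabla\phi(x^\circ;y')=-w$, we also have $\mathrm{gap}(x^\circ;y')\le\|w\|^2/(2\lambda)$. Adding the two bounds proves (4).

*Contraction.* Let $G_t=\mathrm{gap}(\hat x_t;y_t)$ for $t\in[K]$, and $G_0=G_{-1}=0$. As $\lambda\|\hat x_t-x_t\|^2\le2G_t$ and $\omega\le1$,
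$$\lambda\|\hat y_t-y_t\|^2\le10(G_{t-1}+G_{t-2}).$$
In iteration $s$, the points $\hat x_t,\hat y_t$ are independent of $B_s$. Apply (4), then the SVRG guarantee, then (4) again. Conditionally on the past, the new gap satisfies
$$\mathbb E\,G_t^+\le\frac14G_t+\frac98\lambda\|\hat y_t-y_t\|^2\le\frac14G_t+\frac{45}4(G_{t-1}+G_{t-2}).$$
So each iteration multiplies the expectation of $\Psi=\sum_{t=1}^K100^{-t}G_t$ by at most $\frac14+\frac{45}4(0.0101)<e^{-1}$.

*Initial value.* Write $V=V(z)$. By Lemma 1 and strong convexity, $\|v_t-x_t\|\le2\sqrt{V/\mu}$ for all $t\ge0$. Since $\alpha\le\min\{1/\sqrt2,\sqrt{\mu/\lambda}\}$,
$$\|x_t-x_{t-1}\|=\frac\alpha{1-\alpha}\|v_t-x_t\|\le7\sqrt{V/\lambda}.$$
Hence $\|y_t-x_0\|\le7t\sqrt{V/\lambda}$. Initially, therefore,
$$G_t\le f(x_0)-f^*+\frac\lambda2\|x_0-y_t\|^2\le26t^2V,$$
and $\Psi\le V/2$.

*Conclusion.* After $7K$ iterations,
$$\mathbb E[G_K+G_{K-1}]\le100^Ke^{-7K}V/2\le e^{-2K}V/2.$$
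This gives the first claim. By Lemma 1,
$$f(\hat x_K)-f^*\le\phi(x_K;y_K)-f^*+G_K\le(1-\alpha)^KV+G_K,$$
which gives the second. □

**The proof of Theorem 1.** The number of rounds is $7K\lceil T/K\rceil\le14T\le140\ell\sqrt{\lambda/\mu}=R$. The pool has size $7Kb$, which satisfies the stated bound.

Let $\Delta=f(0)-f^*$, so that $V(z_0)\le2\Delta$. If $K=T$, Lemma 2 and Markov's inequality give error at most $9e^{-\alpha T}\Delta\le\epsilon\Delta$ with probability at least $2/3$.

Suppose now that $K<T$. Define ideal states by $z_0^\circ=z_0$ and
$$z_{p+1}^\circ=h_p\lfloor F(z_p^\circ)/h_p+u_p\rfloor.$$
These states are independent of the blocks. Put $\Gamma_p=e^{-\alpha Kp/4}\sqrt{2\Delta}$. Smoothness and strong convexity give $\gamma_p\le\Gamma_p\le\sqrt{2\kappa}\,\gamma_p$.

*The ideal states converge.* The function $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. Hence $\sqrt V$ is Lipschitz on $\mathbb R^{2d}$ with constant $\sqrt{L/2+\mu+\lambda}\le2\sqrt L$. Rounding therefore changes $\sqrt V$ by at most $2\sqrt L\,h_p\sqrt{2d}=\alpha\gamma_{p+1}/5$. By Lemma 1 and induction,
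$$\sqrt{V(z_{p+1}^\circ)}\le e^{-\alpha K/2}\Gamma_p+\frac\alpha5\Gamma_{p+1}=\Big(e^{-\alpha K/4}+\frac\alpha5\Big)\Gamma_{p+1}\le\Gamma_{p+1}.$$
The final ideal state has $V\le2e^{-\alpha T/2}\Delta\le\epsilon\Delta$.

*The algorithm follows them.* For $u$ uniform on $[0,1)$, we have $\Pr(\lfloor a+u\rfloor\ne\lfloor a'+u\rfloor)\le|a-a'|$. By Lemma 2, the vectors $\mathrm{PT}(z_p^\circ)$ and $F(z_p^\circ)$ are rounded differently with probability at most
$$\frac{\mathbb E\|\mathrm{PT}(z_p^\circ)-F(z_p^\circ)\|_1}{h_p}\le\frac{\sqrt{2d}\,e^{-K}\Gamma_p}{\sqrt\lambda\,h_p}\le40d\kappa\,e^{-3K/4}\le\frac1{3T}.$$
Here we used $\alpha\sqrt\lambda\ge\sqrt{\mu/2}$. By a union bound, with probability at least $2/3$ none of these events occurs. In that case $z_p=z_p^\circ$ for all $p$, by induction. □

**The proof of Proposition 1.** We build a quadratic instance, flatten it slightly, and rotate it at random.

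*Step 1: the quadratic instance.* Assign orthonormal vectors $U_v\in\mathbb R^d$ to the $D$ vertices and write $x_v=\langle U_v,x\rangle$. For an edge $e=(u,v)$ from layer $t$ to layer $t+1$, let
$$s_e(x)=x_u/\sqrt{a_t}-x_v/\sqrt{a'_t}.$$
Let $q_{c,t}$ be the unit vector proportional to the sum of the $U_v$ over layer $t$ of copy $c$. For a scale $g>0$, define
$$f_i^0(x)=\frac{Lk}{16}\sum_{e\in E_i}s_e(x)^2+\mu\|x\|^2-g\sum_{c=1}^W\langle q_{c,0},x\rangle.$$
Each vertex meets at most two edges of $E_i$, so $\sum_{e\in E_i}s_e(x)^2\le\frac4k\|x\|^2$. The first term thus has Hessian at most $\frac L2I$.

Let $f^0$ be the average of the $f_i^0$, and let $\beta=Lk\nu/(8N)$. Counting the edges at one vertex gives $k\nu\le2N$, so $\beta\le L/4$.

Consecutive layers are biregular, so the Hessian of $f^0$ preserves the span of the $q_{c,t}$. The minimizer of $f^0$ is therefore $\bar x=\sum_{c,t}\xi_tq_{c,t}$, where $\xi$ minimizes
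$$\frac\beta2\sum_{t<H}(\xi_t-\xi_{t+1})^2+\mu\sum_t\xi_t^2-g\xi_0.$$
Define $\theta>0$ by $\cosh\theta=1+\mu/\beta$. Then $\kappa^{-1/2}\le\theta\le\sqrt{2\mu/\beta}=4\sqrt{N/(\kappa k\nu)}$. The optimality equations give
$$\xi_t=\xi_0\,\frac{\cosh(\theta(H+\frac12-t))}{\cosh(\theta(H+\frac12))},\qquad g=2\mu\sum_t\xi_t.$$
In particular, $e^{-\theta t}\le\xi_t/\xi_0\le2e^{-\theta t}$.

Choose $g$ so that $\|\bar x\|=1$. The initial gap $\Delta_0=f^0(0)-f^0(\bar x)$ satisfies
$$\mu\le\Delta_0=\frac{Wg\xi_0}2\le\frac{2W\mu\xi_0^2}{1-e^{-\theta}}.$$
Let $\tau$ be the norm of $\bar x$ restricted to the layers $t\ge t_0$ of any $\pi W$ or more copies. Since $H-t_0\ge1/\theta$, condition (3) gives
$$\mu\tau^2\ge\pi W\mu\xi_0^2\,e^{-2\theta t_0}\frac{1-e^{-2}}{1-e^{-2\theta}}\ge\frac\pi5e^{-2\theta t_0}\Delta_0\ge3\epsilon\Delta_0.\tag{5}$$

*Step 2: flattening.* Put
$$\delta=\frac{\epsilon}{100\kappa D^2},\qquad\zeta=\delta LD^2=\frac{\mu\epsilon}{100},\qquad\rho(x)=\sqrt{1+\|x\|^2}.$$
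Define $f_i$ by replacing each $s_e^2$ in $f_i^0$ by $(|s_e|-\delta\rho)_+^2$. The threshold grows with $\|x\|$, so we will need no bound on the norm of the queries.

We have $\|\nabla s_e\|\le\sqrt2$, $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$. The function $\frac12(|s_e|-\delta\rho)_+^2$ has a locally Lipschitz gradient. Almost everywhere, its Hessian is within $6\delta$ in operator norm of
$$\mathbf 1\{|s_e|>\delta\rho\}\,\nabla s_e\nabla s_e^\top.$$
Since $|E_i|\le D$ and $k\le D$, the Hessian of $f_i$ lies between $(2\mu-\zeta)I$ and $(L/2+2\mu+\zeta)I$. So each $f_i$ is $\mu$-strongly convex and $L$-smooth.

Each term $s_e^2/2$ changes by at most $\sqrt2\,\delta\rho^2$. Hence $f(0)=f^0(0)$ and
$$|f(x)-f^0(x)|\le\zeta\rho(x)^2\le\zeta\big(3+2\|x-\bar x\|^2\big).$$
Together with $f^0(x)-f^0(\bar x)\ge\mu\|x-\bar x\|^2$, this gives
$$f(0)-f^*\le\Delta_0+3\zeta,\qquad f(x)-f^*\ge(\mu-2\zeta)\|x-\bar x\|^2-6\zeta.\tag{6}$$

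*Step 3: random rotation.* Draw the orthonormal system $(U_v)$ uniformly. Fix the algorithm's random seed, including the partition if it is random.

We simulate the algorithm while maintaining a set $Z$ of exposed vertices, initially layer $0$ of every copy.

- While the center acts, $Z$ is kept closed under the edges of the current pool.
- In a round, machine $j$ works with the closure $Z_j$ of $Z$ under the edges of $S_j\cup P$.
- At the end of the round, $Z$ becomes $\bigcup_jZ_j$.

Whenever $f_i$ is queried, each edge of $E_i$ has both or neither of its endpoints in the current set, which is $Z$ or $Z_j$. The simulation answers with the terms of the latter edges deleted.

A simulated query point $x$ is thus determined by the vectors indexed by the current set, and the same holds for the output. Which vertices are exposed next depends only on vectors already exposed. So, conditionally on the vectors of the current set, every other $U_v$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. Concentration on the sphere gives
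$$\Pr\big(|x_v|>\delta\|x\|/2\big)\le2e^{-(d-D)\delta^2/8}.$$

Our assumptions imply $\delta^2\ge10^{-4}d^{-1/2}$. Take a union bound over the $D$ vertices, the at most $\exp(d^{1/4})$ queries, and the output. For large $d$, with probability at least $1/2$ every such coordinate satisfies $|x_v|\le\delta\|x\|/2$.

On this event, every deleted edge has $|s_e(x)|<\delta\rho(x)$, so its term has zero value and zero gradient. The simulated answers are then the true answers, and the simulated run equals the true run.

*Step 4: the error.* Every exposed vertex is the endpoint of an $R$-walk for the final pool. So the layers $t\ge t_0$ are unexposed in at least $\pi W$ copies. Let $\tau\le1$ be the norm of $\bar x$ on these layers. By (5), $\tau^2\ge3\epsilon$, and so $\sqrt D\,\delta\le\tau/4$.

On the event of Step 3, the output $\hat x$ satisfies
$$\tau\le\|\hat x-\bar x\|+\tfrac12\sqrt D\,\delta\,\big(1+\|\hat x-\bar x\|\big).$$
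Hence $\|\hat x-\bar x\|\ge2\tau/3$. By (5) and (6),
$$f(\hat x)-f^*\ge\Big(0.98\cdot\frac43-0.06\Big)\epsilon\Delta_0>1.03\,\epsilon\Delta_0\ge\epsilon\,(f(0)-f^*).$$
Averaging over the seed, some choice of $(U_v)$ makes the algorithm fail with probability at least $1/2$. □
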